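# Margin Maximization Beyond Separable Data: Why the Teacher's Logits Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with hard labels, gradient flow on a homogeneous network converges in direction to a KKT point of a max-margin problem. Distillation, next-token prediction and non-separable data fall outside this theory, because some logit gaps must stay finite while others diverge. For linear models, the limit solves a max-margin problem in which the finite gaps are constrained to be zero. We determine what remains true for deep networks, including nonsmooth ones. Under a late-phase separation condition, the direction converges and satisfies a first-order condition for maximizing the margin over the directions in which the soft labels can be kept fitted. This condition reduces to the linear answer under a constraint qualification, and also for all binary two-layer ReLU networks. In general, however, the linear answer is false. For a three-class ReLU student, an uncertain teacher yields the max-margin feature, whereas an arbitrarily faint preference of the teacher can select any separating feature.

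## 1. Introduction

Margin maximization is a standard explanation for the generalization of networks trained without regularization. It was proved for linear predictors by Soudry et al. (2018), and for homogeneous networks by Lyu and Li (2020) and Ji and Telgarsky (2020). The nonlinear theory requires the training loss to tend to zero.

Many objectives do not allow this. A teacher may split its probability between classes, a context may have several continuations, or part of the data may be inseparable. Some logit gaps $q_a$ then diverge, while others, $g_b$, stay bounded. For linear models, Ji and Telgarsky (2019) and Thrampoulidis (2024) showed that the limiting direction solves

$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad q_a(\theta)\ge1,\qquad g_b(\theta)=0. \tag{SVM}
$$

The values of the soft labels do not appear in this problem. To our knowledge, the corresponding question for homogeneous networks has remained open: *does the direction converge, and is its limit a KKT point of (SVM)?*

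We approach it through an idea of Lee and Chung (2026). In their model of adversarial distillation, a teacher's confidence on samples that the student's signal feature cannot explain forces noise memorization, and uncertainty on those samples prevents it. They compare saturated and uncertain teachers over a finite horizon. The linear theory suggests that finite teacher logits should leave no trace on the direction at infinite time. We show that the same mechanism can determine that direction.

Our contributions are the following.

- First, we prove directional convergence for semialgebraic homogeneous networks with soft labels or non-separable data, and identify the optimality condition satisfied by the limit (Theorem 4.6 and Proposition 4.7).
- Second, we show that this condition implies the KKT conditions of (SVM) in two broad cases (Theorem 4.8).
- Finally, we disprove the general KKT statement through a dichotomy between uncertain and confident teachers (Theorem 4.9).

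## 2. Related Work

**Homogeneous Networks.** Lyu and Li (2020) introduced a monotone smoothed margin and proved that limit directions are KKT points. Ji and Telgarsky (2020) proved directional convergence for definable networks. Later work treats near-homogeneous models (Cai et al., 2025), steepest descent (Tsilivis et al., 2024), and Adam and Muon (Gronich and Vardi, 2026). These results concern separable hard labels.

**Soft Labels and Non-separable Data.** The linear results above also cover discrete gradient descent. Phuong and Lampert (2019) study linear distillation with a finite minimizer. Equality-constrained margin problems have been derived for a single attention layer (Li et al., 2024) and for the regularization path of an unconstrained-features model (Zhao et al., 2024). Our theorem concerns training trajectories at any depth.

**Gradient Trajectories and Optimality Conditions.** Lemmas B.4 and B.5, and the corrected margin used with them, follow the strategy of Kurdyka, Mostowski and Parusiński (2000) for Thom's gradient conjecture. See also Grandjean (2007) for trajectories at infinity. Those theorems do not apply here, since our loss is nonsmooth and mixes exponential and polynomial scales. Our notion of stationarity adapts the complementary approximate KKT condition of Andreani, Martínez and Svaiter (2010).

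## 3. Motivating Example

Consider a student with one ReLU unit and three classes. Its logits are $v\,\phi(\langle w,x\rangle)$, where $v\in\mathbb R^3$ and $\phi(z)=\max\{z,0\}$. The inputs are $x_1=e_1$ and $x_i=e_1+e_i$ for $2\le i\le d$. Thus $e_1$ is a shared signal, and the other coordinates are sample-specific noise.

The teacher excludes class 3 and gives class 2 log-odds $c_i$ against class 1. Matching it requires

$$
(v_2-v_1)\,\phi(\langle w,x_i\rangle)=c_i .
$$

If $c=0$, the student can set $v_1=v_2$ and use the max-margin feature $e_1$.

Now let $c_1=\epsilon$ and $c_i=2\epsilon$ for $i\ge2$. The signal cannot explain this difference, and matching forces $w\propto(1,\dots,1)$ for every $\epsilon>0$. The perturbation needed to switch off the unit at $x_1$ shrinks from norm $1$ to norm $1/\sqrt d$.

Problem (SVM) is the same for both teachers. A general theory must therefore retain the directions in which the student can diverge while continuing to fit its teacher.

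## 4. Theoretical Analysis

### 4.1. Problem Setup

**Definition 4.1 (Student Model).** There are $n$ examples and $K$ classes. Each logit $F_{ik}:\mathbb R^p\to\mathbb R$ is locally Lipschitz, semialgebraic, and positively homogeneous of a common integer degree $L\ge1$. We write $\rho=\|\theta\|$ and $\omega=\theta/\rho$.

This includes bias-free feedforward and convolutional networks with ReLU, leaky ReLU, integer powers of ReLU, and max-pooling.

**Definition 4.2 (Objective and Optimization).** Each target $y_i$ is a probability vector. With $\hat y_i=\operatorname{softmax}(F_i)$, the loss is $\mathcal L=-\sum_{i,k}y_{ik}\log\hat y_{ik}$. A gradient flow is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential.

**Definition 4.3 (Hard and Soft Gaps).** Fix sets $A_i\supseteq\operatorname{supp}y_i$, not all equal to $[K]$, and anchors $k_i\in A_i$.

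1. The *hard gaps* $q_a$ are the differences $F_{ik'}-F_{ik}$ with $k'\in A_i$ and $k\notin A_i$. The margin is $m=\min_aq_a$, and the normalized margin is $u=m/\rho^L$.
2. The *soft gaps* $g_b$ are the differences $g_{ik}=F_{ik}-F_{ik_i}$ with $k\in A_i\setminus\{k_i\}$.

With the convention $g_{ik_i}=0$, the loss splits as $\mathcal L=\Phi(g)+H$, where

$$
\Phi(g)=\sum_i\Big[\log\sum_{k\in A_i}e^{g_{ik}}-\sum_{k\in A_i}y_{ik}g_{ik}\Big],
\qquad
H=-\sum_i\log\sum_{k\in A_i}\hat y_{ik}.
$$

The *support split* is $A_i=\operatorname{supp}y_i$. For this split, $\Phi$ is coercive. Its unique minimizer $c$ consists of the teacher's log-odds, and $\Phi(c)$ is the total label entropy. For non-separable hard labels, $A_i$ also contains the classes that the student fails to separate from the label.

**Condition 4.4 (Late-Phase Separation).** For constants $\ell_*,B,\gamma,N,R$ and some time $t_0$:

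- **(C1)** For all $t\ge t_0$, we have $\mathcal L\ge\ell_*$ and $\|g\|_\infty\le B$.
- **(C2)** At time $t_0$, we have $\rho\ge R$, $\ u\ge\gamma$, and $\mathcal L\le\ell_*+\rho^{-N}$.

*Remark.* For the support split and $\ell_*=\inf_\theta\Phi(g(\theta))$, (C1) follows from (C2), with $B$ determined by the labels and $\ell_*$. The condition then concerns a single time. The student need not be able to represent the teacher, and other choices of $\ell_*$ allow non-global limits of the loss.

A threshold on the loss alone cannot replace (C2). For $q=\theta_1\theta_2$, $g=\theta_2^2$ and $c=1$, the loss comes arbitrarily close to the entropy although (SVM) is infeasible.

**Definition 4.5 (Attainable and Stationary Directions).** Put $D=\Phi(g)-\ell_*$ and
$$\mathcal V=\{\theta:D(\theta)\le0,\ \|g(\theta)\|_\infty\le B\}.$$
The set $\mathcal C$ of *attainable directions* consists of the limits of $\theta/\rho$ along sequences in $\mathcal V$ with $\rho\to\infty$.

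A *certificate* consists of a point $\theta$ with $m>0$ and $\|g\|_\infty\le B$, multipliers $\lambda_a,\nu\ge0$, and subgradients $\zeta_a\in\partial q_a(\theta)$ and $\zeta_b\in\partial g_b(\theta)$. Write $\zeta_D=\sum_b\partial_b\Phi(g)\,\zeta_b$. Its *residual* and *slack* are

$$
\xi=\frac\rho m\Big(\sum_a\lambda_a\zeta_a-\nu\zeta_D\Big)-L\omega,
\qquad
S=m\Big|\sum_a\lambda_a-1\Big|+\sum_a\lambda_a(q_a-m)+\nu|D|.
$$

A unit vector $\bar\omega$ with $m(\bar\omega)>0$ is *stationary* if some sequence of certificates satisfies

$$
\rho\to\infty,\qquad\omega\to\bar\omega,\qquad\xi\to0,\qquad S/\rho^L\to0 .
$$

The residual measures the error in the Lagrange equation, and the slack measures the error in complementarity.

We always have $\mathcal C\subseteq\{g=0\}$. For the support split with $\ell_*=\Phi(c)$ and large $B$, we have $\mathcal V=\{g=c\}$. An uncertain teacher, $c=0$, then makes every unit vector in $\{g=0\}$ attainable. A nonzero $c$ may give a smaller set. By homogeneity, that set is unchanged when $c$ is multiplied by a positive number, so raising the teacher's temperature does not enlarge it.

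### 4.2. Main Theoretical Results

**Convergence of the Direction.**

**Theorem 4.6 (Directional Convergence).** *Fix the network, labels, split, $\ell_*$ and $B$. There is $N$ such that, for every $\gamma>0$, there is $R$ for which every gradient flow satisfying Condition 4.4 has the following properties.*

1. ***Direction:*** *the curve $\omega(t)$, $t\ge t_0$, has finite length. Its limit $\bar\omega$ has margin $\bar\gamma=m(\bar\omega)\ge\gamma/3$.*
2. ***Optimality:*** *$\bar\omega$ is attainable and stationary.*
3. ***Rates:*** *$\mathcal L-\ell_*=t^{-1+o(1)}$ and $\bar\gamma\rho^L\sim\log t$.*

From now on, $N$ and $R$ are chosen as in this theorem. The next result shows that stationarity is a first-order condition for maximizing the margin over $\mathcal C$, and that it remains restrictive when the constraints are degenerate.

**Proposition 4.7 (Meaning of Stationarity).**

1. *Suppose $\|g\|_\infty<B$ on $\{D\le0\}$, as holds for the support split and large $B$. Every local maximizer of $m$ on $\mathcal C$ with positive margin is stationary.*
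2. *The margin takes only finitely many values on stationary directions.*

**When the Linear Answer Is Correct.** Call a unit vector $\bar\omega$ a *KKT direction* if $g(\bar\omega)=0$, $m(\bar\omega)>0$, and

$$
L\,m(\bar\omega)\,\bar\omega=\sum_a\lambda_a\zeta_a-\sum_b\mu_b\zeta_b \tag{1}
$$

for subgradients at $\bar\omega$, real numbers $\mu_b$, and a probability vector $\lambda$ supported on the smallest hard gaps. Equivalently, $\bar\omega/m(\bar\omega)^{1/L}$ is a KKT point of (SVM).

Call $\bar\omega$ *regular* if every choice of subgradients $\zeta_b\in\partial g_b(\bar\omega)$ is linearly independent.

**Theorem 4.8 (Reduction to the SVM).** *A stationary direction is a KKT direction in each of the following cases.*

1. ***Regular limit:*** *the direction is regular.*
2. ***Binary two-layer ReLU:*** *$K=2$ and $F_{i1}-F_{i2}=\sum_rv_r\phi(\langle w_r,x_i\rangle)$ with parameters $(v_r,w_r)_r$, for arbitrary width, data and split.*

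**Teacher-Dependent Limits.** The second case does not extend to three classes. Take the student of Section 3 on any inputs that span $\mathbb R^d$ and lie in an open halfspace through the origin. Let $w_{\rm svm}$ be the unit vector maximizing $\min_i\langle w,x_i\rangle$. Give every target support $\{1,2\}$ and log-odds $c_i$. Use the support split with $\ell_*=\Phi(c)$.

**Theorem 4.9 (Dichotomy of Teachers).** *Every KKT direction has $w/\|w\|=w_{\rm svm}$. For each teacher below, Condition 4.4 holds on a nonempty open set of initializations, and every flow satisfying it behaves as follows.*

1. ***Uncertain teacher:*** *if $c=0$, then $w/\|w\|\to w_{\rm svm}$.*
2. ***Confident teacher:*** *let $w^\circ$ be any unit vector with all $\langle w^\circ,x_i\rangle>0$, and let $c_i=\epsilon\langle w^\circ,x_i\rangle$ for any $\epsilon>0$. Then $w/\|w\|\to w^\circ$.*

*Thus the limit is not a KKT direction when $w^\circ\ne w_{\rm svm}$. At every larger width, a nonempty open set of initializations also leads to a non-KKT limit.*

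Finally, in two natural cases the accuracy required in (C2) is automatic.

**Proposition 4.10 (Verification of Separation).** *Use the support split. Suppose $\mathcal L\to\Phi(c)$ and $\liminf u>0$. If $c=0$, or if every accumulation point of $\omega(t)$ is regular, then Condition 4.4 holds with $\ell_*=\Phi(c)$.*

### 4.3. Proof Sketch: Learning Dynamics

Let $E=\mathcal L-\ell_*$. The natural smoothed margin is $\log(1/E)/\rho^L$. The usual proof of its monotonicity uses Euler's identity. Here that identity contains an extra term $\langle\nabla\Phi(g),g\rangle$, which has no fixed sign and can be exponentially larger than $E$.

**Two Regimes.** If the soft loss accounts for a noticeable part of $E$, then $\log E$ is very steep. Otherwise, the velocity supplies a certificate with bounded slack, even though its multiplier $\nu$ is exponentially large.

**Removing the Exponential.** We treat the multipliers as free variables. Certificates with bounded slack then form a globally subanalytic set. Along any curve in this set, each gap changes at a rate proportional to its size. Bounded slack therefore controls the contribution of arbitrarily large multipliers.

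**A Corrected Margin.** It follows that the smoothed margin becomes monotone after a correction of order $\rho^{-\kappa}$. A Łojasiewicz inequality on the same set converts this monotonicity into finite length.

## 5. Conclusion

Directional convergence of homogeneous networks extends to soft labels and non-separable data. The limit is stationary for the margin over the attainable directions. The equality-constrained SVM describes it at regular limits and for binary two-layer ReLU networks, but an arbitrarily faint teacher preference can defeat that description with three classes.

Our results concern gradient flow, and $N$ and $R$ are not explicit. They do not cover flows whose normalized margin vanishes, or whose loss approaches its limit only at a polynomial rate in the norm.

## Appendix A. Proof Preliminaries

### A.1. Standard Tools

*Definable* means globally subanalytic. Semialgebraic maps are definable, and so are $\Phi$ and its derivatives on $[-B,B]^{\dim g}$. We never need $H$ to be definable.

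- **(F1)** Definability is preserved by first-order formulas, and definable families of nonempty sets have definable selections. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone (van den Dries and Miller, 1996).
- **(F2)** A definable function $\psi(\rho)$ is eventually zero, or satisfies $\psi\sim a\rho^\beta$ and $\rho\psi'/\psi\to\beta$ as $\rho\to\infty$, for some $a\neq0$ and $\beta\in\mathbb Q$. The analogous statement holds at $0^+$. In particular, $\rho\psi'\to0$ if $\psi$ is bounded (same reference).
- **(F3)** Given finitely many bounded definable functions on $I\times(0,1)$, with $I$ an interval, there is a subinterval on which each is, for small $\delta$, either zero or of the form $\delta^\beta A(z,\delta^{1/k})$. Here $A$ is analytic and $A(z,0)\ne0$ (Pawłucki, 1984). Hence each satisfies $\partial_z\psi=O(|\psi|)$ as $\delta\to0$.
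- **(F4)** If $\psi$ is locally Lipschitz and semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}\psi(\theta)=\langle\zeta,\dot\theta\rangle$ for all $\zeta\in\partial\psi(\theta)$ (Davis et al., 2020, Theorem 5.8).

We also use the sum, chain, minimum and Fermat rules of Clarke (1983). For each gap $\psi$, the graph of $\partial\psi$ is closed and semialgebraic. Homogeneity gives

$$
\partial\psi(t\theta)=t^{L-1}\partial\psi(\theta),\qquad
\langle\zeta,\theta\rangle=L\psi(\theta),\qquad
\|\zeta\|\le C\rho^{L-1}\quad(\zeta\in\partial\psi(\theta)).
$$

The letter $C$ denotes a positive constant that may change between occurrences.

### A.2. Local Dynamics

**Lemma A.1 (Velocity).** *At almost every time there are subgradients such that*

$$
\dot\theta=\sum_ah_a\zeta_a-\zeta_D,\qquad
\dot H=-\sum_ah_a\langle\zeta_a,\dot\theta\rangle,\qquad
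\dot D=\langle\zeta_D,\dot\theta\rangle,
$$

*where $h_a>0$ and $H-H^2/2\le\sum_ah_a\le H$. In particular, $\dot{\mathcal L}=-\|\dot\theta\|^2$. If $\|g\|_\infty\le B$ and $m\ge0$, then $h_a\asymp e^{-q_a}$ and $H\asymp e^{-m}$.*

*Proof.* The $i$-th term of $H$ is a smooth function of the hard gaps:

$$
H_i=\log\Big(1+\sum_{k\notin A_i}\Big(\sum_{k'\in A_i}e^{q_{ik'k}}\Big)^{-1}\Big).
$$

Its derivative in $q_{ik'k}$ is $-h_{ik'k}$, where $h_{ik'k}=\hat y_{ik}\hat y_{ik'}/\sum_{l\in A_i}\hat y_{il}$. The Clarke chain rule and (F4) give the three identities. The weights of example $i$ sum to $1-e^{-H_i}$, which gives the bounds on $\sum_a h_a$.

Under the last hypothesis, $\hat y_{ik'}\ge e^{-2B}/K$ for $k'\in A_i$. Since $\hat y_{ik}=\hat y_{ik'}e^{-q_{ik'k}}$, we get $h_a\asymp e^{-q_a}$. Finally, $\sum_ah_a\le H\le\sum_ae^{-q_a}$. ∎

**Lemma A.2 (Curves of Certificates).** *Consider a differentiable curve of certificates along which the chain rule holds and $\psi'=O(|\psi|)$ for each $\psi\in\{m,\ q_a-m,\ D\}$. Then*

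$$
(\log u)'=\big\langle\xi,\ (\log\rho)'\,\omega+\omega'\big\rangle+O(S/m).
$$

*Proof.* The chain rule gives

$$
\Big\langle\sum_a\lambda_a\zeta_a-\nu\zeta_D,\theta'\Big\rangle
=m'+\Big(\sum_a\lambda_a-1\Big)m'+\sum_a\lambda_a(q_a-m)'-\nu D'
=m'+O(S).
$$

Divide by $m$, subtract $L(\log\rho)'$, and use $\theta'/\rho=(\log\rho)'\omega+\omega'$. ∎

## Appendix B. Learning Dynamics of Gradient Flow

### B.1. The Two Regimes

**Lemma B.1 (Steepness of the Soft Loss).** *There is $N\ge1$ such that, for large $\rho$, the inequalities $\|g\|_\infty\le B$ and $|D|\le2\rho^{-N}$ imply $\|\zeta_D\|\ge\rho^{3L}|D|$ for all choices of subgradients.*

*Proof.* Let $\delta(\rho)$ be the infimum of $\min\{|D|,1\}$ over points of norm $\rho$ with $\|g\|_\infty\le B$ at which the conclusion fails for some subgradients. Set $\delta(\rho)=1$ if there are none. Every such point has $D\ne0$.

Suppose $\delta(\rho)=0$ for a fixed $\rho$. By (F1), there is a definable curve of such points and subgradients with $|D(\theta(x))|=x$ for small $x>0$. Its coordinates are bounded and monotone near $0$, so it has finite length there. But (F4) gives, almost everywhere,

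$$
1\le\|\zeta_D\|\,\|\theta'(x)\|\le\rho^{3L}x\,\|\theta'(x)\|,
$$

which forces infinite length.

Thus $\delta$ is positive and definable. By (F2), $\delta(\rho)>2\rho^{-N}$ for some $N$ and all large $\rho$. ∎

This fixes $N$. Now fix $\gamma$ and a flow satisfying Condition 4.4. Put $E=D+H\ge0$. Call a time $t\ge t_0$ *admissible* if

$$
\rho\ge R_1,\qquad u\ge\gamma/8,\qquad E\le2\rho^{-N}.
$$

We take $R_1$ large, independently of the flow, and then take $R$ large in terms of $R_1$. At admissible times $H$ is exponentially small and $-H\le D\le E$, so Lemma B.1 applies.

**Lemma B.2 (Lower Bound on the Excess Loss).** *At every admissible time, $E\ge H/2$. Consequently, $Q=\log(1/E)$ satisfies $0<Q\le m+C$.*

*Proof.* Suppose $D<-H/2$ at an admissible time. Follow the flow while this inequality persists and the length travelled is at most $1$.

On this segment $u\ge\gamma/9$, so $H/2<|D|\le H\le\rho^{-N}$. Lemmas A.1 and B.1 give

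$$
\|\dot\theta+\zeta_D\|\le C\rho^{L-1}H\le\|\zeta_D\|/4 .
$$

Hence $-\langle\zeta_D,\dot\theta\rangle\ge\|\zeta_D\|\|\dot\theta\|/2$, and

$$
\frac d{dt}\log\frac{|D|}H\ge\Big(\tfrac12\rho^{3L}-C\rho^{L-1}\Big)\|\dot\theta\|\ge\|\dot\theta\|.
$$

The inequality $D<-H/2$ therefore persists. The speed is bounded below on the segment, so the length travelled reaches $\log2<1$. At that time $|D|>H$, contradicting $E\ge0$.

The bounds on $Q$ follow from $E<1$ and $H\asymp e^{-m}$. ∎

Call an admissible time *transient* if $|D|>\rho^{-L}E$, and *settled* otherwise. Define

$$
\xi(t)=\frac{\rho\,\dot\theta}{EQ}-L\omega. \tag{2}
$$

**Lemma B.3 (Transient and Settled Times).** *There is a constant $M$, independent of the flow and of large $R_1$, with the following properties.*

1. *At almost every transient time, $\|\dot\theta\|/E\ge\rho^{2L}/2$ and $\|\xi(t)\|\ge2L$.*
2. *At every settled time, $|Q-m|\le C$. At almost every settled time, $\xi(t)$ is the residual of a certificate at $\theta(t)$ with $S\le M$.*

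*Proof.* At a transient time, Lemmas A.1, B.1 and B.2 give

$$
\|\dot\theta\|/E\ge\rho^{3L}|D|/E-C\rho^{L-1}H/E\ge\rho^{2L}-2C\rho^{L-1}.
$$

Since $Q\le C\rho^L$, the first claim follows.

At a settled time, $|H/E-1|\le\rho^{-L}$. Hence $E\asymp e^{-m}$ and $|Q-m|\le C$. Choose

$$
\lambda_a=\frac{m\,h_a}{QE},\qquad\nu=\frac m{QE}.
$$

The residual is then (2). Lemma A.1 gives $\sum_a\lambda_a=1+O(\rho^{-L})$ and $\lambda_a\le Ce^{-(q_a-m)}$. Also $\nu|D|\le C$. All three terms of $S$ are therefore bounded. ∎

### B.2. Inequalities for Certificates

Let $\mathcal Z$ be the definable set of certificates with $\rho\ge1$, $u\ge\gamma/8$ and $S\le M$.

Consider a definable curve in $\mathcal Z$, parametrized by $\rho\to\infty$, and write $\psi_s=\rho\,d\psi/d\rho$. By (F4) and (F1), the chain rule holds for all large $\rho$. By (F2) and Lemma A.2,

$$
(\log u)_s=\langle\xi,\omega\rangle+\langle\xi,\omega_s\rangle+O(\rho^{-L}),
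\qquad \omega_s\to0,\qquad(\log u)_s\to0. \tag{3}
$$

**Lemma B.4 (Radial Residual Bound).** *There is a rational $\kappa\in(0,L]$ such that every certificate in $\mathcal Z$ with large $\rho$ satisfies*

$$
L|\langle\xi,\omega\rangle|\le\tfrac12\|\xi\|^2+\rho^{-\kappa}. \tag{4}
$$

*Proof.* Let $\psi(\rho)$ be the supremum of the positive part of $L|\langle\xi,\omega\rangle|-\frac12\|\xi\|^2$ over certificates in $\mathcal Z$ of radius $\rho$, with $\sup\emptyset=0$. This function is definable and at most $L^2/2$.

If it is eventually zero, we are done. Otherwise, choose a definable curve attaining at least $\psi/2$. By (3),

$$
\tfrac12\psi\le L\|\xi\|\|\omega_s\|-\tfrac12\|\xi\|^2+o(1)\le\tfrac12L^2\|\omega_s\|^2+o(1)\to0 .
$$

By (F2), $\psi\le\rho^{-\kappa}$ eventually, for some small rational $\kappa>0$. ∎

**Lemma B.5 (Łojasiewicz Inequality).** *For every $\bar\gamma>0$ there are $\alpha\in[2/3,1)$ and $z_0>0$ such that, on $\mathcal Z$, the quantity $z=|u-\bar\gamma|$ satisfies*

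$$
\rho^{-3\kappa/4}\le z\le z_0\quad\Longrightarrow\quad\|\xi\|\ge z^\alpha .
$$

*Proof.* Let $\psi(z)$ be the infimum of $\min\{\|\xi\|,1\}$ over certificates in $\mathcal Z$ with $|u-\bar\gamma|=z\ge\rho^{-3\kappa/4}$. Set $\psi(z)=1$ if there are none. By (F2), it suffices to prove that $\psi(z)/z\to\infty$ as $z\to0$.

If this fails, there is a definable curve of such certificates with $z\to0$ and $\|\xi\|=O(z)$. Along it $\rho\to\infty$, so we may parametrize it by $\rho$. By (F2), $z_s/z$ tends to a negative number. Thus $|(\log u)_s|\asymp z$.

On the other hand, (3) and (4) give

$$
|(\log u)_s|\le C\big(\|\xi\|^2+\rho^{-\kappa}\big)+\|\xi\|\|\omega_s\|=o(z),
$$

a contradiction. ∎

### B.3. Proof of Theorem 4.6

Enlarge $R_1$ so that (4) holds on $\mathcal Z$ for $\rho\ge R_1$. Then (4) holds for $\xi(t)$ at almost every admissible time. At settled times this follows from Lemma B.3, and at transient times from $\|\xi\|\ge2L$.

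**Step 1: Reaching a Settled Time.** While the length travelled since $t_0$ is at most $1$, all times are admissible and $u\ge3\gamma/4$.

We have $\dot Q=\|\dot\theta\|^2/E$. As long as the flow is transient, $Q$ increases by at least $\rho^{2L}/2$ per unit length, and the speed is bounded below because $E\ge H/2$. Since $0<Q\le C\rho^L$, a settled time $t_1$ occurs before the length reaches $1$.

At that time the smoothed margin $\Gamma=Q/\rho^L$ is at least $\gamma/2$.

**Step 2: Monotonicity.** On the maximal interval of admissible times starting at $t_1$, introduce $\tau=\int_{t_1}^tEQ\rho^{-2}\,dt$. Primes now denote derivatives in $\tau$. By (2), $\theta'=\rho(L\omega+\xi)$. Therefore

$$
(\log\rho)'=L+\langle\xi,\omega\rangle,\qquad
\|\omega'\|\le\|\xi\|,\qquad
(\log Q)'=\|L\omega+\xi\|^2. \tag{5}
$$

In particular, $(\log\Gamma)'=L\langle\xi,\omega\rangle+\|\xi\|^2$. Define

$$
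\Psi=\log\Gamma-\frac4{\kappa L}\rho^{-\kappa}.
$$

Using (4), and taking $R_1^{-\kappa}\le1/16$, we obtain

$$
\Psi'\ge\tfrac12\|\xi\|^2+3\rho^{-\kappa}-4\rho^{-\kappa}\|\xi\|
\ge\tfrac14\|\xi\|^2+2\rho^{-\kappa}. \tag{6}
$$

Thus $\log\Gamma\ge\Psi\ge\Psi(t_1)$, which gives $\Gamma\ge\gamma/3$ for large $R_1$.

All three admissibility inequalities now hold strictly:

- From $Q(t_1)\le Q\le C\rho^L$, we get $\rho>R_1$ when $R$ is large.
- From $Q\le m+C$, we get $u>\gamma/8$.
- From $E\le e^{-\gamma\rho^L/3}$, we get $E<2\rho^{-N}$.

By continuity, every $t\ge t_1$ is admissible. Moreover, $Q\asymp\rho^L$.

**Step 3: Divergence of the Norm.** The function $\Psi$ is bounded above. If $Q$ were bounded, then $\rho$ would be bounded and $d\tau/dt$ would be bounded below. Then (6) would force $\Psi\to\infty$. Hence $Q\to\infty$ and $\rho\to\infty$.

By (6), $\int\|\xi\|^2d\tau<\infty$. Cauchy–Schwarz and (5) give $\log\rho=\log\rho(t_1)+L\tau+O(\sqrt\tau)$, so $\tau\to\infty$. Finally, $\Psi$ converges, so $\Gamma\to\bar\gamma$ for some $\bar\gamma\ge\gamma/3$.

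**Step 4: Finite Length.** Put $V=\log\bar\gamma-\Psi>0$ and $X=\|\xi\|+\rho^{-\kappa/2}$. Then $V\to0$, and (6) gives $-V'\ge X^2/8$.

Take $\alpha$ from Lemma B.5. We claim that $V^\alpha\le CX$ at almost every late time. At transient times this follows from $X\ge2L$. At settled times, $|u-\Gamma|\le C\rho^{-L}$, so $z=|u-\bar\gamma|$ tends to zero and $V\le C(z+\rho^{-\kappa})$. There are two cases.

- If $z\ge\rho^{-3\kappa/4}$, then Lemma B.5 gives $V^\alpha\le C\|\xi\|$.
- Otherwise, $V^\alpha\le C\rho^{-3\alpha\kappa/4}\le C\rho^{-\kappa/2}$.

This proves the claim. Consequently,

$$
-(V^{1-\alpha})'\ge X/C\ge\|\omega'\|/C .
$$

Integration shows that $\omega$ has finite length. Denote its limit by $\bar\omega$.

**Step 5: Stationarity and Attainability.** Since $\int_0^\infty\|\xi\|^2d\tau<\infty$, there are times tending to infinity, outside the exceptional null sets, at which $\xi\to0$. These times are eventually settled. Lemma B.3 shows that $m(\bar\omega)=\bar\gamma$ and that $\bar\omega$ is stationary.

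Let $\delta(\rho)$ be the minimum of $D$ on the compact set

$$
\{\|\theta\|=\rho,\ \|g\|_\infty\le B,\ \operatorname{dist}(\theta,\mathcal V)\ge1\},
$$

with value $1$ if the set is empty. This function is positive and definable, so it is eventually at least a power of $\rho$. Along the flow, $D\le e^{-\gamma\rho^L/3}$. Hence $\operatorname{dist}(\theta(t),\mathcal V)<1$ eventually, and $\bar\omega\in\mathcal C$.

**Step 6: Rates.** We have $t-t_1=\int_0^\tau\rho^2e^Q/Q\,d\tau$. Since $Q$ is nondecreasing, $Q\asymp\rho^L$ and $\tau=O(\log Q)$, this gives $\log t\le Q+O(\log Q)$.

For fixed $x>0$, (5) and the square integrability of $\xi$ give $Q(\tau-x)/Q(\tau)\to e^{-L^2x}$. Restricting the integral to $[\tau-x,\tau]$ yields $\liminf(\log t)/Q\ge e^{-L^2x}$.

Letting $x\to0$ proves $Q\sim\log t$, which gives both rates. ∎

### B.4. Proof of Proposition 4.10

Here $D\ge0$, so $D,H\to0$. Hence $g\to c$ and $\rho\to\infty$. Fix $0<\gamma<\liminf u$. Eventually $H\le Ce^{-\gamma\rho^L}$, so it suffices to find arbitrarily late times with $D\le C\rho^LH$.

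Suppose $c=0$. Euler's identity and the convexity of $\Phi$ give

$$
\frac1{2L}\frac d{dt}\rho^2=\sum_ah_aq_a-\langle\nabla\Phi(g),g\rangle\le C\rho^LH-D .
$$

The left side is positive on a set of positive measure beyond any given time, which proves the claim.

Suppose instead that all accumulation points are regular. Compactness gives $\|\zeta_D\|\ge\rho^{L-1}\|\nabla\Phi(g)\|/C$ at late times. Since $\Phi$ has a positive definite Hessian at $c$, we have $\|\nabla\Phi(g)\|\asymp\sqrt D$.

If $D>H$ at all late times, Lemma A.1 gives $\|\dot\theta\|\ge\sqrt E/C$. Then $-\frac d{dt}\sqrt E\ge\|\dot\theta\|/(2C)$, so the flow has finite length. This contradicts $\rho\to\infty$. ∎

## Appendix C. Stationary Directions

### C.1. Proof of Proposition 4.7

**Step 1: Necessity.** Let $\bar\omega$ be a local maximizer with positive margin. Choose $\theta_j\in\mathcal V$ with $r_j=\|\theta_j\|\to\infty$ and $\theta_j/r_j\to\bar\omega$. Choose a small closed ball $U$ around $\bar\omega$ on which $m>0$, and on which $u(x)\le u(\bar\omega)$ whenever $x/\|x\|\in\mathcal C$.

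Write $D_+=\max\{D,0\}$. Let $x_j$ maximize

$$
u(x)-\|x-\bar\omega\|^2-T_j\,D_+(r_jx)^2\qquad\text{over }x\in U .
$$

By compactness, we can choose $T_j$ so large that $x_j$ is within $1/j$ of $U\cap(\mathcal V/r_j)$ and $\|g(r_jx_j)\|_\infty<B$. Every accumulation point of $x_j$ then has its direction in $\mathcal C$. Comparison with the competitor $\theta_j/r_j$ gives

$$
x_j\to\bar\omega,\qquad T_jD_+(r_jx_j)^2\to0 .
$$

For large $j$, the maximizer is interior. Apply the Fermat and minimum rules, and set $\theta=r_jx_j$ and $\nu=2T_jD_+(\theta)\rho^L$. We obtain a certificate whose $\lambda$ is a probability vector on the smallest hard gaps, with

$$
\frac{u(x_j)}{\|x_j\|}\,\xi=2(x_j-\bar\omega),\qquad
\frac S{\rho^L}=2T_jD_+(\theta)^2 .
$$

Both quantities tend to zero, so $\bar\omega$ is stationary.

**Step 2: Finiteness.** The margins of stationary directions form a definable subset of $(0,\infty)$. If it is infinite, it contains a compact interval $I$ of positive length.

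By (F1), choose a definable stationary direction $\bar\omega(z)$ of margin $z\in I$. Also choose definable certificates, indexed by $(z,\delta)\in I\times(0,1)$, for which

$$
\|\omega-\bar\omega(z)\|,\quad|u-z|,\quad1/\rho,\quad\|\xi\|,\quad S/\rho^L
$$

are all at most $\delta$.

Apply (F3) to $1/\rho$, $u$, $u-z$, $(q_a-m)/\rho^L$, $D$, and the coordinates of $\omega$. On a subinterval, the estimates required by Lemma A.2 hold for derivatives in $z$, with constants bounded as $\delta\to0$. Moreover, $\partial_z\log\rho$ and $\partial_z\omega$ are bounded, and $\partial_zu\to1$.

The chain rule in $z$ fails only on a definable null set. So we can fix $z$ for which it holds at all small $\delta$. As $\delta\to0$, the left side in Lemma A.2 tends to $1/z$, while the right side tends to $0$. This is a contradiction. ∎

### C.2. Proof of Theorem 4.8

Take certificates witnessing the stationarity of $\bar\omega$. Since $g$ is bounded along them, $g(\bar\omega)=0$. Divide their subgradients by $\rho^{L-1}$, so that they become subgradients at $\omega$. With $\mu=\nu\nabla\Phi(g(\theta))$, we obtain

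$$
\sum_a\lambda_a\zeta_a-\sum_b\mu_b\zeta_b=u\,(L\omega+\xi)\longrightarrow L\,m(\bar\omega)\,\bar\omega. \tag{7}
$$

Along a subsequence, the subgradients converge to subgradients at $\bar\omega$. Since $S/\rho^L\to0$, we may also assume that $\lambda$ converges to a probability vector on the smallest hard gaps at $\bar\omega$.

**Case 1: Regular Limit.** If $\mu$ were unbounded, dividing (7) by $\|\mu\|$ and passing to a limit would contradict regularity. So a subsequence of $\mu$ converges, which gives (1).

**Case 2: Binary Two-Layer ReLU.** Each gap is, up to sign, the output on one example. The subgradients of the $i$-th output are exactly the vectors with blocks

$$
\big(\sigma_{ir}\langle w_r,x_i\rangle,\ v_r\sigma_{ir}x_i\big),\qquad\sigma_{ir}\in\partial\phi(\langle w_r,x_i\rangle).
$$

Write $\omega=(v_r,w_r)_r$, $\bar\omega=(\bar v_r,\bar w_r)_r$ and $\bar m=m(\bar\omega)$. Let $\chi_i$ be the signed multiplier of example $i$, and put $M_r=\sum_i\chi_i\sigma_{ir}x_i$. Then (7) reads

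$$
\langle w_r,M_r\rangle\to2\bar m\bar v_r,\qquad v_rM_r\to2\bar m\bar w_r .
$$

Computing the limit of $v_r\langle w_r,M_r\rangle$ in both ways gives $\bar v_r^2=\|\bar w_r\|^2$. If $\bar v_r=0$, block $r$ of (1) therefore holds for all multipliers. For the remaining units, $M_r\to2\bar m\bar w_r/\bar v_r$.

Eventually $\sigma_{ir}\in\partial\phi(\langle\bar w_r,x_i\rangle)$. Pass to a subsequence on which the $\sigma_{ir}$ converge and the soft multipliers have fixed signs. The hard contribution to $(M_r)_{\bar v_r\ne0}$ converges, so the soft contribution converges too. The latter lies in a fixed linear image of the polyhedral cone

$$
\big\{(t_i,t_{ir}):\ t_i\ge0,\ \ t_{ir}\in t_i\,\partial\phi(\langle\bar w_r,x_i\rangle)\big\},
$$

through $t_i=|\chi_i|$ and $t_{ir}=|\chi_i|\sigma_{ir}$.

A linear image of a polyhedral cone is closed. Hence finite multipliers and subgradients at $\bar\omega$ attain $M_r=2\bar m\bar w_r/\bar v_r$ for all these units simultaneously. This gives the $w_r$-block of (1). The $v_r$-block follows from $\|\bar w_r\|^2=\bar v_r^2$. ∎

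## Appendix D. The Dichotomy of Teachers

*Proof of Theorem 4.9.* The gaps are

$$
g_i=(v_2-v_1)\phi(\langle w,x_i\rangle),\qquad
q_{ik}=(v_k-v_3)\phi(\langle w,x_i\rangle)\quad(k=1,2).
$$

On $\{m>0\}$, all preactivations are positive and the network is smooth.

**Step 1: KKT Directions.** At a KKT direction, $g=0$ forces $v_1=v_2>v_3$. The $w$-gradients of the soft gaps vanish, so (1) gives

$$
2m\,w=(v_1-v_3)\sum_i\lambda_ix_i, \tag{8}
$$

where $\lambda$ is a probability vector on the minimizers of $\langle w,x_i\rangle$. For every unit vector $w'$,

$$
\min_i\langle w',x_i\rangle\le\Big\langle w',\sum_i\lambda_ix_i\Big\rangle\le\Big\|\sum_i\lambda_ix_i\Big\|=\min_i\Big\langle\frac w{\|w\|},x_i\Big\rangle .
$$

Thus $w/\|w\|=w_{\rm svm}$.

**Step 2: An Open Set of Initializations.** Include the uncertain teacher by allowing $\epsilon=0$. At

$$
w=rw^\circ,\qquad v=(0,\epsilon/r,-r),
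$$

we have $g=c$ and $m\ge r^2\min_i\langle w^\circ,x_i\rangle$. For large $r$, we also have $\rho^2\le3r^2$ and $\mathcal L-\ell_*=H\le Ce^{-m}$.

So (C2) holds strictly with $\gamma=\frac14\min_i\langle w^\circ,x_i\rangle$ when $r$ is large. It therefore holds on a neighborhood, and (C1) is automatic.

By Theorem 4.6, every flow satisfying Condition 4.4 has a stationary limiting direction with positive margin. In particular, the $w$-block of that limit is nonzero.

**Step 3: Uncertain Teacher.** For $c=0$, we have $D=\sum_i\log\cosh(g_i/2)$. In a certificate, put $\mu_i=\nu\,\partial_i\Phi=\frac\nu2\tanh(g_i/2)$.

The inequality $x\tanh x\le2\log\cosh x$ shows that certificates witnessing stationarity satisfy

$$
\sum_i|\mu_ig_i|\le2\nu D=o(\rho^2).
$$

Along them $\langle w,x_i\rangle\asymp\rho$. Hence $|v_2-v_1|\sum_i|\mu_i|=o(\rho)$, and the $w$-block of $\nu\zeta_D$ is $o(\rho)$.

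The soft term therefore disappears from the $w$-block of (7). The limit satisfies (8), so $w/\|w\|\to w_{\rm svm}$.

**Step 4: Confident Teacher.** Since $\mathcal L\to\Phi(c)$, we have $g\to c$. All $c_i$ are positive, so eventually $v_2>v_1$ and all preactivations are positive. Thus

$$
\langle(v_2-v_1)w,\ x_i\rangle\to\epsilon\langle w^\circ,x_i\rangle\qquad\text{for every }i .
$$

The inputs span $\mathbb R^d$, so $(v_2-v_1)w\to\epsilon w^\circ$. This proves $w/\|w\|\to w^\circ$.

**Step 5: Larger Widths.** Initialize one unit as in Step 2. Initialize every other unit with strictly negative preactivations on all inputs, for example near $-w^\circ$. These conditions define a nonempty open set.

The additional units have zero gradient and stay fixed, so their blocks vanish in the limiting direction. The active unit follows the flow analyzed above. If the limit were a KKT direction, that unit would satisfy (8), which is impossible when $w^\circ\ne w_{\rm svm}$. ∎
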